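\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Certifying Singular Targets in Flow Matching:\\ Sharp Limits of the Wasserstein Path-Space Bound}
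\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein path-space bound of Chen, Katsoulakis and Zhang controls the sampling error of flow matching by $e^A$ times the square root of the loss, where $A$ is the Lipschitz constant of the learned velocity. For a singular target the loss can vanish only as $A\to\infty$, so it is unclear whether the product can ever be small. We minimize the bound, with its sharp Gr\"onwall constant, over both the velocity and the probability path. For every sub-Gaussian target on $\R^d$, $d\ge2$, we identify the limit of this minimum as $A\to\infty$. It is zero exactly when the target has no atoms. For an empirical measure it is a quantization error of the Gaussian and does not depend on where the data lie. For targets of dimension $k$ the minimum is at most $e^{-\theta A+o(A)}$, where
\[
\theta=\min\Big\{\frac{k}{d-k},\,\frac k2,\,\frac12\Big\}.
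\]
This exponent is optimal for all $0<k\le d$, and it is exact for every Ahlfors regular target with $k\le d/3$. In contrast, the usual interpolation paths give a bound of at least $\sqrt{d-k}$ for targets in a $k$-dimensional subspace, and no single path keeps the bound from blowing up if $k<d/e$. As a consequence we obtain the optimal rate at which one bi-Lipschitz map can both generate and normalize a low-dimensional distribution.
\end{abstract}

\section{Introduction}
Flow matching \cite{lipman,albergo} chooses a path of probability measures $\rho$ from the standard Gaussian $\gamma$ to a target $\pi$, and fits a field $\bs$ to the velocity $\bv$ of that path. Samples are produced by the time-one flow $\Phi_\bs$. If $\bs$ is $A$-Lipschitz in space, the Wasserstein Uncertainty Propagation (WUP) theorem of Chen, Katsoulakis and Zhang gives \cite[Theorem 4]{ckz}
\begin{equation}\label{eq:WUP}
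\W_1\big((\Phi_\bs)_*\gamma,\pi\big)\le e^{A}\,\norm{\bv-\bs}_{L^2(\rho)}.
\end{equation}
The last factor is their Wasserstein path-space divergence, and its square is the flow matching loss. The right-hand side acts as a certificate, since it involves only the loss and a constant that the architecture can enforce. A main point of \cite{ckz} is that \eqref{eq:WUP} holds for singular $\pi$, including empirical measures and measures on manifolds.

For these targets, however, the two factors compete. The generated measure has density at most $e^{dA}$, so the loss is bounded away from zero for each $A$. It is noted in \cite{ckz} that there is a trade-off between $A$ and the loss, and that the loss depends on the path. We ask what the best outcome of this trade-off is:
\begin{center}
\emph{For which singular targets can the path and the field be chosen\\ so that the certificate is small, and how small can it be?}
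\end{center}
There is a reason to expect that it is never small. An $A$-Lipschitz flow contracts by at most $e^{-A}$, so flattening a Gaussian onto a manifold leaves a residual of order $e^{-A}$, which the factor $e^A$ cancels. We show that this heuristic is correct for point masses but fails for every atomless sub-Gaussian target in dimension $d\ge2$.

We replace $e^A$ by the sharp Gr\"onwall constant $\kappa_A\sim e^A/\sqrt{2A}$, which affects no exponent, and write $\CC_A(\pi)$ for the infimum of the certificate over paths and fields. Our contributions are as follows.

\paragraph{1. A universal path (\Cref{sec:hyperbolic}).}
The optimal coupling, run with the schedule $\sinh(At)/\sinh A$, has loss $O(Ae^{-2A})$ for every target of finite variance. This gives $\CC_A(\pi)^2\le d+\operatorname{Var}(\pi)$, with equality for a point mass. The Gr\"onwall factor can therefore always be cancelled.

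\paragraph{2. The exact limit (\Cref{sec:limit}).}
We prove that
\[
\lim_{A\to\infty}\CC_A(\pi)=\inf_{f\text{ Borel}}\W_2(\gamma,f_*\pi).
\]
Thus atoms are the only obstruction. For $N$ distinct data points and $d\ge3$, the best certificate has order $N^{-1/d}$, whatever the intrinsic dimension of the data.

\paragraph{3. Sharp rates (\Cref{sec:rates}).}
Our main result is that $\CC_A(\pi)\le e^{-\theta A+o(A)}$ whenever $\pi(B(x,r))\lesssim r^k$, with $\theta$ as in the abstract. Each of the three terms in $\theta$ has a matching lower bound. In particular, if $\pi$ has a density bounded above and below on a compact $k$-dimensional submanifold and $k\le d/3$, then the least flow matching loss of an $A$-Lipschitz field is
\[
\exp\Big(-\frac{2d}{d-k}\,A+o(A)\Big).
\]
The construction cuts $\gamma$ and $\pi$ into matching pieces at all scales, opens the cuts, and rearranges the pieces. The difficulty is that only a factor $1+o(1)$ may be lost in the Lipschitz constant, because any fixed factor changes the exponent.

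\subsection{Related work}
\paragraph{Gr\"onwall bounds for flow matching.}
Estimates like \eqref{eq:WUP} also appear in \cite{albergo,benton,kunkel}. They are usually combined with hypotheses that make the velocity of a prescribed Gaussian path regular; see \cite{kunkel,stephanovitch}. One can also stop the path before it reaches $\pi$ and add a separate bias term, or use one-sided Lipschitz constants, which do not charge for contraction. Our results concern the setting of \eqref{eq:WUP}, where the path ends at $\pi$ and the constant is two-sided.

\paragraph{Design of interpolation paths.}
The closest work is that of Tsimpos, Ren, Zech and Marzouk \cite{tsimpos}. Given a $C^1$ transport map with positive definite Jacobian, they find the time change of the straight-line interpolation that minimizes the Lipschitz constant. The optimum is logarithmic in the distortion of the map. Chen, Vanden-Eijnden and Xu \cite{cvx} design schedules by an averaged Lipschitz criterion. We optimize over all paths, and treat targets that no Lipschitz flow reaches. \Cref{rem:standard} shows that changing the schedule is not enough for these targets.

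\paragraph{Expressivity of bi-Lipschitz flows.}
Obstructions caused by bounded distortion are studied in \cite{cornish,verine,salmona}, and universality without a uniform distortion bound in \cite{iske,alvarez}. Space-filling networks that raise the dimension of a distribution, with no invertibility requirement, are built in \cite{bailey,perekrestenko}. To our knowledge, no sharp rate was known for a map that must work in both directions. Two of our three lower bounds are familiar: one is a covering argument, and the other is the isoperimetric argument of \cite{salmona}. The upper bound uses Minty's parametrization of monotone sets \cite{minty}, semi-discrete optimal transport \cite{aha}, Kaufman's energy argument for projections \cite{kaufman}, and the one-dimensional Steinitz rearrangement.

\subsection{Organization}
\Cref{sec:background} fixes notation. \Cref{sec:certificate} defines the optimal certificate and explains why standard paths fail. \Cref{sec:hyperbolic,sec:limit,sec:rates} contain the three results above. Two geometric lemmas are proved in \Cref{sec:proofs}, and \Cref{sec:conclusion} discusses what remains open.

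\section{Background}\label{sec:background}
Throughout, $d\ge2$, $\gamma=\mathcal N(0,I_d)$, and $\pi$ is a probability measure on $\R^d$ with finite second moment. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\norm{X}=(\E|X|^2)^{1/2}$ for a random vector. Time runs from noise to data.

A \emph{path} $(\rho,\bv)$ is a weakly continuous curve of probability measures together with a Borel field such that
\[
\partial_t\rho+\nabla\cdot(\rho\bv)=0,\qquad \rho(0)=\gamma,\qquad\rho(1)=\pi,\qquad
\norm{\bv}^2_{L^2(\rho)}\coloneqq\int_0^1\!\!\int|\bv|^2\diff\rho(t)\diff t<\infty.
\]
For $A>0$, let $\CV_A$ be the class of Borel fields $\bs(x,t)$ that are $A$-Lipschitz in $x$ and satisfy $\sup_t|\bs(0,t)|<\infty$. For $\bs\in\CV_A$, both $\Phi_\bs$ and $\Phi_\bs^{-1}$ are $e^A$-Lipschitz. Mollifying in $x$ preserves $\CV_A$ and changes $\bs$ uniformly little, so requiring smoothness in $x$ would change nothing below. Set
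\begin{equation}\label{eq:kappa}
\kappa_A^2=\int_0^1e^{2At}\diff t=\frac{e^A\sinh A}{A},\qquad \chi(t)=\frac{\sinh(At)}{\sinh A}.
\end{equation}
Since $\chi'\pm A\chi=Ae^{\pm At}/\sinh A$, we have
\begin{equation}\label{eq:chi}
\norm{\chi'-A\chi}_{L^2(0,1)}=\frac1{\kappa_A},\qquad \norm{\chi'+A\chi}_{L^2(0,1)}=\frac{e^A}{\kappa_A}.
\end{equation}

We use the following standard facts.
\begin{itemize}
\item[(F1)] For every path there is a random absolutely continuous curve with $X_t\sim\rho(t)$ and $\dot X_t=\bv(X_t,t)$ for a.e.\ $t$ \cite[Theorem 8.2.1]{ags}.
\item[(F2)] Conversely, a random absolutely continuous curve with $X_0\sim\gamma$, $X_1\sim\pi$ and $\E\int|\dot X_t|^2\diff t<\infty$ defines a path with $\bv(x,t)=\E[\dot X_t\mid X_t=x]$. By Jensen's inequality, $\norm{\bv-\bs}^2_{L^2(\rho)}\le\E\int_0^1|\dot X_t-\bs(X_t,t)|^2\diff t$.
\item[(F3)] A $\W_2$-optimal coupling is concentrated on the graph of the subdifferential of a lower semicontinuous convex function \cite{villani}. Any two points of this graph satisfy $\inner{x-x'}{y-y'}\ge0$.
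\item[(F4)] Let $c_1,\dots,c_n$ be distinct and let $q_i>0$ sum to one. Let $\nu$ be a probability measure with finite second moment that vanishes on every hyperplane normal to some $c_i-c_j$. Then there are numbers $h_i$ such that sending $x$ to the $c_i$ that maximizes $\inner x{c_i}+h_i$ is an optimal map from $\nu$ to $\sum_i q_i\delta_{c_i}$. This is Kantorovich duality; see \cite{aha,villani}.
\end{itemize}

\section{The optimal path-space certificate}\label{sec:certificate}
\begin{definition}
The optimal certificate of $\pi$ at Lipschitz constant $A$ is
\[
\CC_A(\pi)\coloneqq\kappa_A\inf_{(\rho,\bv)}\ \inf_{\bs\in\CV_A}\norm{\bv-\bs}_{L^2(\rho)}.
\]
For $L\ge1$ we also set
\[
\CB_L(\pi)\coloneqq\inf_\Phi\max\big\{\W_2(\Phi_*\gamma,\pi),\ \W_2(\gamma,\Phi^{-1}_*\pi)\big\},
\]
where $\Phi$ ranges over the bijections of $\R^d$ for which $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz.
\end{definition}

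The loss and the Lipschitz constant are unchanged by time reversal. A small certificate therefore guarantees more than good samples: the inverse flow must also turn data into noise.

\begin{proposition}[Two-sided WUP bound]\label{prop:two}
For every path and every $\bs\in\CV_A$,
\[
\max\big\{\W_2((\Phi_\bs)_*\gamma,\pi),\ \W_2(\gamma,(\Phi_\bs^{-1})_*\pi)\big\}\le\kappa_A\norm{\bv-\bs}_{L^2(\rho)}.
\]
In particular, $\CB_{e^A}(\pi)\le\CC_A(\pi)$.
\end{proposition}
\begin{proof}
Take $X_t$ from (F1) and put $r_t=|(\bv-\bs)(X_t,t)|$. Gr\"onwall's inequality, forward and backward in time, gives
\begin{equation}\label{eq:gronwall}
|\Phi_\bs(X_0)-X_1|\le\int_0^1e^{A(1-t)}r_t\diff t,\qquad |X_0-\Phi_\bs^{-1}(X_1)|\le\int_0^1e^{At}r_t\diff t.
\end{equation}
Apply the Cauchy--Schwarz inequality in $t$, square, and take expectations.
\end{proof}

\begin{remark}[Standard paths]\label{rem:standard}
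Let $\pi$ be supported in a $k$-dimensional linear subspace. Consider the path of $a(t)X+b(t)Y$, where $a,b$ are $C^1$ schedules with $a>0$ on $[0,1)$, and $(X,Y)$ is the independent or the optimal coupling of $\gamma$ and $\pi$. In both cases the normal component $X^\perp$ is independent of $(X-X^\perp,Y)$, so the path is a product of a tangential and a normal path. The curve in (F1) can then be chosen with $X_0^\perp$ independent of $X_1$. By \eqref{eq:gronwall}, $\kappa_A\norm{\bv-\bs}_{L^2(\rho)}\ge\sqrt{d-k}$ for all $A$ and all $\bs\in\CV_A$.
\end{remark}

For targets of low dimension, no other fixed path works for all $A$ either.

\begin{proposition}[The path must depend on $A$]\label{prop:fixed}
Let $\pi$ be concentrated on a Borel set of Hausdorff dimension $k$, and fix a path. If $\lambda>0$ and $\inf_{\bs\in\CV_A}\norm{\bv-\bs}_{L^2(\rho)}\le e^{-\lambda A}$ for all large $A$, then $k\ge de^{-1/\lambda}$. In particular, if $k<d/e$ then
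\[
\limsup_{A\to\infty}\ \kappa_A\inf_{\bs\in\CV_A}\norm{\bv-\bs}_{L^2(\rho)}=\infty .
\]
\end{proposition}
\begin{proof}
We adapt the classical H\"older estimate for log-Lipschitz flows \cite[Chapter 3]{bcd}. Fix $0<\lambda'<\lambda$, take $X_t$ from (F1), and choose $\bs_A\in\CV_A$ with error at most $2e^{-\lambda A}$. By Markov's inequality and a union bound, there are $A_0$ and an event $E$ of positive probability on which
\[
\int_0^1|\dot X_t-\bs_A(X_t,t)|\diff t\le e^{-\lambda'A}\quad\text{for all integers }A\ge A_0 .
\]
The distance $u(t)$ between two trajectories in $E$ then satisfies $u(t-h)\le e^{Ah}(u(t)+2e^{-\lambda'A})$. Let $h=1/n<\lambda'$. If $u(t)\le e^{-\lambda'A_0}$, take $A=\lceil\log(1/u(t))/\lambda'\rceil$, or let $A\to\infty$ when $u(t)=0$. This gives $u(t-h)\le3e\,u(t)^{1-h/\lambda'}$.

After $n$ steps we see that, on $E$, the point $X_0$ is a locally H\"older function of $X_1$ with exponent $\alpha_n=(1-1/(n\lambda'))^n$. The values of $X_0$ on $E$ do not lie in a Lebesgue null set, so $d\le k/\alpha_n$. Let $n\to\infty$ and $\lambda'\to\lambda$. Finally, if the displayed limit superior is finite, then the hypothesis holds for every $\lambda<1$, and so $k\ge d/e$.
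\end{proof}

\section{Hyperbolic interpolation}\label{sec:hyperbolic}
\subsection{A bound for all targets}
\begin{theorem}[Universal bound]\label{thm:universal}
Let $Y\sim\pi$ and $\operatorname{Var}(\pi)=\E|Y-\E Y|^2$. For every $A>0$,
\[
\CC_A(\pi)^2\le d+\operatorname{Var}(\pi),
\]
with equality if $\pi$ is a point mass. For centered $\pi$ the bound is achieved by the path of
\[
X_t=\frac{\sinh(A(1-t))\,X+\sinh(At)\,Y}{\sinh A},
\]
where $(X,Y)$ is the optimal coupling of $\gamma$ and $\pi$.
\end{theorem}
\begin{proof}
Translating all trajectories by $t\,\E Y$ can be absorbed into $\bs$, so assume $\E Y=0$. By (F3), $Y\in\partial\varphi(X)$ with $\varphi$ convex. For $0<t<1$, Minty's theorem \cite{minty} writes each $x\in\R^d$ uniquely as $x=\chi(1-t)u+\chi(t)y$ with $y\in\partial\varphi(u)$. Here $u$ is given by a proximal map and is continuous in $(x,t)$. Define
\[
\bs(x,t)=A\big(-\chi(1-t)u+\chi(t)y\big),
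\]
and $\bs=0$ at $t=0,1$. Since $|b-a|\le|b+a|$ whenever $\inner ab\ge0$, this field is $A$-Lipschitz. Also $|\bs(0,t)|\le\E|\bs(X_t,t)|+A\E|X_t|$ is bounded, so $\bs\in\CV_A$. The residual is
\[
\dot X_t-\bs(X_t,t)=(\chi'-A\chi)(t)\,Y-(\chi'-A\chi)(1-t)\,X .
\]
Both values of $\chi'-A\chi$ are positive, and $\E\inner XY\ge0$ by optimality. The bound follows from \eqref{eq:chi} and (F2). If $\pi$ is a point mass, so is $(\Phi_\bs^{-1})_*\pi$, and \Cref{prop:two} gives $\CC_A(\pi)\ge\sqrt d$.
\end{proof}

\subsection{Motions}
To improve on \Cref{thm:universal} we prescribe trajectories and check the Lipschitz condition on pairs. For a random vector $U$, we write $\Delta U=U(\omega)-U(\omega')$ for the difference between two outcomes.

\begin{definition}
A \emph{motion} is a finite sum $P_\tau=\sum_if_i(\tau)U_i$, $0\le\tau\le T$, where the $U_i$ are square-integrable random vectors and the $f_i$ are continuous, piecewise $C^1$ scalar functions. It has \emph{rate} at most $\Lambda$, and \emph{length} at most $\Lambda T$, if $|\Delta\dot P_\tau|\le\Lambda|\Delta P_\tau|$ for all pairs of outcomes and all $\tau$ other than the breakpoints of the $f_i$.
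\end{definition}

Length is unchanged by time reversal, by linear time changes, and by multiplying $P$ by a positive constant. Lengths add under concatenation, after each part is rescaled to rate one.

\begin{lemma}[Endpoint correction]\label{lem:end}
If a motion has length at most $A$, then
\[
\CC_A(\pi)\le e^A\big(\W_2(\gamma,\Law P_0)+\W_2(\pi,\Law P_T)\big).
\]
\end{lemma}
\begin{proof}
Rescale so that $T=1$. Take a partition of $[0,1]$ that contains the breakpoints, and let $t_i$ be the midpoint of its $i$th interval. The map $P_{t_i}(\omega)\mapsto\dot P_{t_i}(\omega)$ is well defined and $A$-Lipschitz. By Kirszbraun's theorem it has an $A$-Lipschitz extension to $\R^d$, which we use as $\bs(\cdot,t)$ on that interval. Then
\[
r_t\coloneqq|\dot P_t-\bs(P_t,t)|\le|\dot P_t-\dot P_{t_i}|+A|P_t-P_{t_i}|,
\]
so $\E\int r_t^2\diff t\to0$ as the partition is refined.

On a larger probability space, couple $X\sim\gamma$ optimally to $P_0$ and $Y\sim\pi$ optimally to $P_1$. The curve $X_t=P_t+\chi(1-t)(X-P_0)+\chi(t)(Y-P_1)$ joins $X$ to $Y$, and
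\[
|\dot X_t-\bs(X_t,t)|\le r_t+(\chi'+A\chi)(1-t)\,|X-P_0|+(\chi'+A\chi)(t)\,|Y-P_1|.
\]
Conclude by \eqref{eq:chi} and (F2).
\end{proof}

Call two vectors $u,v$ \emph{$\delta$-aligned} if $\inner uv\ge-\delta|u||v|$.

\begin{lemma}\label{lem:aligned}
Let $u,v$ be $\delta$-aligned, with $\delta\ge0$.
\begin{enumerate}
\item If $\delta\le1/2$, then $p_\tau=e^{-\tau}u+e^\tau v$ satisfies $|\dot p_\tau|\le(1+2\delta)|p_\tau|$.
\item If $|u'-u|\le\eta|u|$ with $\eta<1$, then $u',v$ are $(\delta+2\eta)$-aligned.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=e^{-2\tau}|u|^2+e^{2\tau}|v|^2$. Then $-2\inner uv\le\delta S$, so $|\dot p_\tau|^2\le(1+\delta)S$ and $|p_\tau|^2\ge(1-\delta)S$. The first claim follows from $(1+\delta)/(1-\delta)\le(1+2\delta)^2$. For the second, either $u=u'=0$ or the unit vectors along $u$ and $u'$ differ by at most $2\eta$.
\end{proof}

Given a finite Borel partition of a set $S\subset\R^d$, its \emph{$w$-boundary} is the set of points of $S$ at distance less than $w$ from a piece other than their own.

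\begin{lemma}\label{lem:cutoff}
Let $\zeta:S\to\R^d$ be constant on each piece, with $|\zeta|\le R$. There is a $(2R/w)$-Lipschitz map $g:S\to\R^d$ such that $|g|\le R$, $|g-\zeta|\le R$, and $g=\zeta$ off the $w$-boundary.
\end{lemma}
\begin{proof}
Let $r(x)$ be the distance from $x$ to the other pieces, and put $g=\zeta\min\{1,r/w\}$. Within a piece, $g$ is $(R/w)$-Lipschitz. For $x,x'$ in different pieces, both $|g(x)|$ and $|g(x')|$ are at most $R|x-x'|/w$.
\end{proof}

These lemmas combine as follows. Suppose $\zeta$ is a monotone step function. The motion $e^{-\tau}x+e^\tau\varepsilon\zeta(x)$ pulls the pieces apart at rate one, but it starts at distance of order $\varepsilon$ from $x$. The motion $e^{-\tau}(x-\varepsilon g(x))+e^\tau\varepsilon\zeta(x)$ has nearly the same rate if $w\gg\varepsilon R$, and it starts exactly at $x$ off the $w$-boundary. Only the mass near the cuts then contributes to the bound in \Cref{lem:end}.

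\section{The exact limit of the certificate}\label{sec:limit}
From now on we impose the tail condition used in \cite{ckz}.
\begin{assumption}\label{ass:tail}
There is $c>0$ such that $\int e^{c|y|^2}\diff\pi(y)<\infty$.
\end{assumption}

\begin{theorem}[Exact limit]\label{thm:limit}
Under \Cref{ass:tail},
\[
\lim_{A\to\infty}\CC_A(\pi)=\inf_{A>0}\CC_A(\pi)=Q(\pi)\coloneqq\inf\big\{\W_2(\gamma,f_*\pi): f:\R^d\to\R^d\text{ Borel}\big\}.
\]
This value is zero if and only if $\pi$ has no atoms.
\end{theorem}
\begin{proof}
An atomless Borel probability measure can be pushed forward to $\gamma$ by a Borel map. If $\pi$ has an atom of mass $q$, then every $f_*\pi$ has an atom of mass at least $q$, and $Q(\pi)\ge c_dq^{1/2+1/d}$ because $\gamma$ has bounded density. This proves the last claim. \Cref{prop:two} gives $\CC_A(\pi)\ge Q(\pi)$ for all $A$. It remains to show $\limsup_A\CC_A(\pi)\le Q(\pi)+2\eta$ for each $\eta>0$.

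\emph{Step 1: matching partitions.}
By density in $L^2(\pi)$, choose a bounded continuous $f$ with $\W_2(\gamma,f_*\pi)<Q(\pi)+\eta$. Let $b(y)$ round each coordinate of $y$ to the nearest point of a finite arithmetic progression. Take the progression so fine and so long that, for $Y\sim\pi$,
\[
\norm{Y-b(Y)}<\eta,\qquad \W_2(\gamma,\Law f(b(Y)))<Q(\pi)+\eta .
\]
Choose its offset so that all marginal distribution functions of $\pi$ are differentiable at the rounding thresholds. Let $b_1,\dots,b_n$ be the values of $b(Y)$ that have positive probabilities $q_1,\dots,q_n$. Perturb the points $f(b_i)$ slightly to distinct points $c_i$, and let $c(x)$ be the map from $\gamma$ to $\sum q_i\delta_{c_i}$ given by (F4).

Draw a label $I$ with law $q$. Given $I=i$, let $(X,Y)$ be an optimal coupling of $\gamma(\cdot\mid c=c_i)$ and $\pi(\cdot\mid b=b_i)$. Then $X\sim\gamma$, $Y\sim\pi$, and
\begin{equation}\label{eq:quant}
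\norm{X-c_I}\le Q(\pi)+\eta,\qquad\norm{Y-b_I}\le\eta .
\end{equation}
After discarding a null set, every pair of outcomes satisfies $\inner{\Delta X}{\Delta c_I}\ge0$ and $\inner{\Delta Y}{\Delta b_I}\ge0$. Pairs with the same label also satisfy $\inner{\Delta X}{\Delta Y}\ge0$. The $w$-boundaries of both partitions have mass $O(w)$.

Since $d\ge2$, the space of $n$-tuples of distinct points is open and connected. So there are smooth non-colliding curves $\xi_i:[-T,T]\to\R^d$ from $c_i$ to $b_i$. Slowing them down, we may assume $|\dot\xi_i-\dot\xi_j|\le\frac12|\xi_i-\xi_j|$. All these objects are now fixed, and implied constants may depend on them.

\emph{Step 2: the motion.}
For large $A$, put $a=A-1/A$, $\varepsilon=e^{-a}$ and $K=A^4$. \Cref{lem:cutoff} with $w=e^{-A/2}$ gives maps $g,h$, bounded by $O(K)$ and with Lipschitz constants $O(Ke^{A/2})$, such that
\begin{equation}\label{eq:gh}
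\norm{g(X)-Kc_I-b_I}+\norm{h(Y)-Kb_I-c_I}=O(Ke^{-A/4}).
\end{equation}
Set $U=X-\varepsilon g(X)$ and $V=Y-\varepsilon h(Y)$. On the event $E=\{|X|\le A,\ |Y|\le A\}$, define for $0\le\tau\le a$
\[
P_\tau=e^{-\tau}U+e^{\tau}\varepsilon V+KZ_I(\tau),\qquad
Z_i(\tau)=\begin{cases}e^{\tau}\varepsilon c_i,&\tau\le a/2-T,\\ e^{-a/2-T}\xi_i(\tau-a/2),&|\tau-a/2|\le T,\\ e^{-\tau}b_i,&\tau\ge a/2+T.\end{cases}
\]
Each $Z_i$ is continuous. Off $E$, let $P$ copy the trajectory of one fixed outcome in $E$.

We check the rate on pairs in $E$, using \Cref{lem:aligned}. The vectors $\Delta U$ and $\Delta V$ are $O(A)$, and they differ from $\Delta X$ and $\Delta Y$ by a relative error $O(Ke^{-A/2})$. If the labels agree, then $\Delta Z_I=0$ and $\Delta U,\Delta V$ are $O(A^{-3})$-aligned. If the labels differ, there are three intervals to consider.
\begin{itemize}
\item On the first, $\Delta P_\tau=e^{-\tau}\Delta U+e^\tau\varepsilon(K\Delta c_I+\Delta V)$. The two vectors are $O(A^{-3})$-aligned, since $\inner{\Delta X}{\Delta c_I}\ge0$ and $A/K=A^{-3}$.
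\item On the third, $\Delta P_\tau=e^{-\tau}(K\Delta b_I+\Delta U)+e^\tau\varepsilon\Delta V$, and the same argument applies.
\item On the middle one, $K|\Delta Z_I|\gtrsim Ke^{-a/2}$, while the other two terms and their derivatives are $O(Ae^{-a/2})$. The rate is at most $\frac12+O(A^{-3})$.
\end{itemize}
The length is therefore at most $a(1+O(A^{-3}))$, which is at most $A$ for large $A$.

\emph{Step 3: the endpoints.}
On $E$ we have
\[
P_0-X=\varepsilon\big(V+Kc_I-g(X)\big),\qquad P_a-Y=\varepsilon\big(U+Kb_I-h(Y)\big).
\]
By \Cref{ass:tail}, the complement of $E$ contributes $O(e^{-c'A^2})$ to the $L^2$ norms of $P_0-X$ and $P_a-Y$, for some $c'>0$. So \eqref{eq:gh} gives
\[
\norm{P_0-X}\le\varepsilon\big(\norm{Y-b_I}+o(1)\big),\qquad\norm{P_a-Y}\le\varepsilon\big(\norm{X-c_I}+o(1)\big).
\]
Since $e^A\varepsilon\to1$, \Cref{lem:end} and \eqref{eq:quant} finish the proof.
\end{proof}

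The finite-sample bound \cite[Corollary 3]{ckz} applies \eqref{eq:WUP} to an empirical measure. \Cref{thm:limit} shows how small that term can be.

\begin{corollary}[Finite-sample regime]
Let $\pi^N$ be uniform on $N$ distinct points. Then
\[
\inf_{A>0}\CC_A(\pi^N)=\inf_{c_1,\dots,c_N}\W_2\Big(\gamma,\frac1N\sum_{i=1}^N\delta_{c_i}\Big).
\]
For $d\ge3$ this is comparable to $N^{-1/d}$, with constants depending only on $d$.
\end{corollary}
\begin{proof}
The identity is \Cref{thm:limit}. Any $N$ balls of radius $c_dN^{-1/d}$ have total Gaussian mass at most $1/2$, which gives the lower bound. For independent $c_i\sim\gamma$ and $d\ge3$, the expected squared distance is $O(N^{-2/d})$ by \cite{ledouxzhu}.
\end{proof}

\section{Sharp rates for targets of dimension $k$}\label{sec:rates}
For $0<k\le d$ let
\[
\theta=\min\Big\{\frac k{d-k},\ \frac k2,\ \frac12\Big\},
\]
where the first term is $+\infty$ if $k=d$. We call $\pi$ \emph{$k$-regular} if it has compact support and $\pi(B(y,r))\asymp r^k$ uniformly over $y\in\supp\pi$ and $0<r\le1$. Examples include densities bounded above and below on compact $C^1$ submanifolds, and the natural measures on self-similar Cantor sets.

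\begin{theorem}[Optimal exponent]\label{thm:rate}\leavevmode
\begin{enumerate}
\item Suppose $\pi$ satisfies \Cref{ass:tail} and $\sup_{x,r}r^{-k}\pi(B(x,r))<\infty$. Then, as $A\to\infty$,
\[
\CC_A(\pi)\le e^{-\theta A+o(A)}.
\]
\item Suppose $\pi$ is $k$-regular, and that either $k\le\max\{1,d/3\}$ or $\supp\pi$ is disconnected. Then, as $A,L\to\infty$,
\[
\CC_A(\pi)=e^{-\theta A+o(A)},\qquad \CB_L(\pi)=L^{-\theta+o(1)}.
\]
\end{enumerate}
\end{theorem}

Disconnected $k$-regular measures exist for every $0<k\le d$, so the exponent in Part 1 is always optimal. The three terms of $\theta$ have separate causes.
\begin{itemize}
\item $k/(d-k)$ comes from volume: the inverse flow has to spread a $k$-dimensional set through $d$ dimensions. This term is the smallest when $d\ge3$ and $k\le d/3$.
\item $k/2$ comes from the Gaussian tails: a cluster of diameter $e^{-A}$ has mass about $e^{-kA}$, and the inverse flow keeps its diameter bounded.
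\item $1/2$ comes from connectivity: the forward flow leaves mass at least of order $e^{-A}$ between two modes.
\end{itemize}
Part 2 also shows that, at the level of exponents, flows of $A$-Lipschitz fields do as well on this task as arbitrary $e^A$-bi-Lipschitz maps.

\subsection{The upper bound}
Fix $0<\beta<2\theta$ and $0<\delta<1/20$, and let $m\ge2$ be an integer to be chosen. Thus $\beta<\min\{1,k\}$ and $\beta(d-k)\le2k$. We distinguish two kinds of constants. Those written $C\ge1$ depend only on $d$ and $\delta$. Those written $C_m$ may also depend on $m,k,\beta$ and $\pi$. Only the first kind will be raised to a power that grows with $A$.

The proof rests on two lemmas, proved in \Cref{sec:proofs}. The first cuts two measures into small pieces of matching masses. It attaches to each piece a lattice point, its \emph{site}, which is the direction in which the piece will be pulled.

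\begin{lemma}[Matched splitting]\label{lem:split}
For $i=1,2$, let $\nu_i$ be a probability measure concentrated on a Borel set $S_i$ of diameter at most $D$, with $\nu_i(B(x,r))\le(r/\lambda)^k$ for all $x,r$. Let $w>0$. Then there is $n\le Cm^d$, and for each $i$ there are a Borel partition $S_{i,1},\dots,S_{i,n}$ of a full-measure subset of $S_i$, a rotation $O_i\in SO(d)$, and distinct sites $\zeta_{i,1},\dots,\zeta_{i,n}\in O_i\Z^d\cap B(0,Cm)$, such that:
\begin{enumerate}
\item[(a)] $\nu_1(S_{1,l})=\nu_2(S_{2,l})>0$ for every $l$, and every piece has diameter at most $D/m$;
\item[(b)] $x-x'$ and $\zeta_{i,l}-\zeta_{i,l'}$ are $\delta$-aligned whenever $x\in S_{i,l}$ and $x'\in S_{i,l'}$;
\item[(c)] the $w$-boundary of the $i$th partition has $\nu_i$-mass at most $C_m(w/\lambda)^\beta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Moving the sites]\label{lem:move}
For sites as in \Cref{lem:split}, there are piecewise smooth curves $\zeta_l:[0,1]\to B(0,Cm)$ from $\zeta_{1,l}$ to $\zeta_{2,l}$ whose speeds are at most $C_m$ and whose mutual distances are at least $1/2$ at all times.
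\end{lemma}

\begin{proof}[Proof of \Cref{thm:rate}, Part 1]
Let $A$ be large and $D=2A$. Let $\nu_1$ and $\nu_2$ be $\gamma$ and $\pi$ conditioned on $B(0,A)$. They are within $\W_2$-distance $O(e^{-c'A^2})$ of $\gamma$ and $\pi$, and $\nu_i(B(x,r))\le Mr^k$ with $M$ independent of $A$. Let $R=Cm$ be the radius in \Cref{lem:move}, and set
\[
\varrho=\frac\delta{4R},\qquad\varepsilon=e^{-(1-12\delta)A},\qquad N=\Big\lceil\frac{2A}{\log m}\Big\rceil,\qquad w_j=\frac{2RN\varepsilon\varrho^j}\delta .
\]
Note that $1/C\le\varrho m\le1$ and $m^{-N}\le e^{-2A}$.

\emph{Step 1: two matching trees.}
Start from the pair $(\nu_1,\nu_2)$ at depth $0$. For $0\le j<N$, split each matched pair of depth-$j$ pieces by applying \Cref{lem:split} to the two conditional measures. If the pieces have mass $q$, we use diameter $Dm^{-j}$, scale $\lambda=(q/M)^{1/k}$ and width $w_j$. There are at most $(Cm^d)^j$ pairs at depth $j$. The pieces of depth $N$ are called leaves, and we discard the null sets they do not cover.

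Until Step 4 we work with $\nu=\nu_1$; the other side is identical. Let $B_j$ be the union of the $w_j$-boundaries produced by splitting the pieces of depth $j$. By (c) and the concavity of $q\mapsto q^{1-\beta/k}$,
\begin{equation}\label{eq:boundary}
\begin{aligned}
\nu(B_j)&\le C_mw_j^\beta\sum_{\text{depth }j}q^{1-\beta/k}\le C_mw_j^\beta(Cm^d)^{j\beta/k}\\
&\le C_mNC^N\varepsilon^\beta m^{j\beta(d-k)/k}\le C_mNC^N\varepsilon^\beta m^{2j}.
\end{aligned}
\end{equation}

\emph{Step 2: a code and its Lipschitz approximation.}
Let $\zeta^j(x)$ be the site that $x$ receives when its depth-$j$ piece is split, and define
\[
z(x)=\sum_{j=0}^{N-1}\varrho^j\zeta^j(x).
\]
Suppose two points are separated when their common depth-$j$ piece is split. Their earlier sites agree, $|\Delta\zeta^j|\ge1$, and $\sum_{i>j}2R\varrho^i\le\delta\varrho^j$. Hence
\begin{equation}\label{eq:code}
|\Delta x|\le Dm^{-j},\qquad|\Delta z-\varrho^j\Delta\zeta^j|\le\delta|\varrho^j\Delta\zeta^j|,\qquad|\Delta z|\ge\varrho^j/2 .
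\end{equation}

Apply \Cref{lem:cutoff} to $\zeta^j$, with the partition of depth $j+1$ and width $w_j$, to obtain $g_j$. Put $g=\sum_j\varrho^jg_j$. By the choice of $w_j$, the map $\varepsilon g$ is $\delta$-Lipschitz. The widths decrease, so the $w_j$-boundary of the partition of depth $j+1$ lies in $B_0\cup\dots\cup B_j$. Therefore $|z-g|\le2R\sum_j\varrho^j\mathbf 1_{B_j}$. Using \eqref{eq:boundary} and $\varrho m\le1$, we get
\begin{equation}\label{eq:zg}
\norm{z-g}_{L^2(\nu)}\le C_mN^{3/2}C^N\varepsilon^{\beta/2}.
\end{equation}

\emph{Step 3: opening the cuts.}
Choose one point in each leaf. For $X\sim\nu$, let $\bar X$ be the chosen point in the leaf of $X$. Put $U=\bar X-\varepsilon g(\bar X)$ and $Z=z(\bar X)=z(X)$, and consider
\[
P_\tau=e^{-\tau}U+e^\tau\varepsilon Z .
\]
Outcomes in the same leaf have the same trajectory. For other pairs, (b), \eqref{eq:code} and two uses of the second part of \Cref{lem:aligned} show that $\Delta U$ and $\Delta Z$ are $5\delta$-aligned. So the rate is at most $1+10\delta$. Since $\mathrm{id}-\varepsilon g$ is $2$-Lipschitz,
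\begin{equation}\label{eq:start}
\norm{P_0-X}\le2De^{-2A}+\varepsilon\norm{z-g}_{L^2(\nu)} .
\end{equation}
Let $\eta=(\varrho m)^N/(8D)$. By \eqref{eq:code}, $\eta|\Delta U|\le\frac12|\Delta Z|$ for all pairs. Run the motion until
\[
T=\tfrac12\log\frac1{\varepsilon\eta},\qquad\text{when}\qquad P_T=e^T\varepsilon\,(Z+\eta U).
\]
Follow it by $e^T\varepsilon(Z+(1-\tau)\eta U)$, $0\le\tau\le1$. This motion has rate at most one and ends at $e^T\varepsilon Z$.

\emph{Step 4: rearranging the pieces.}
Couple $X\sim\nu_1$ and $Y\sim\nu_2$ so that they lie in matched leaves, and let $Z'$ be the code of $Y$. At all nodes of the tree simultaneously, move the sites along the curves of \Cref{lem:move}. This gives a motion $Z_\tau=\sum_j\varrho^j\zeta^j_\tau$, $0\le\tau\le1$, from $Z$ to $Z'$. For a pair separated at depth $j$,
\[
|\Delta Z_\tau|\ge(\tfrac12-\delta)\varrho^j,\qquad|\Delta\dot Z_\tau|\le C_m\varrho^j .
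\]
Its length is thus at most $C_m$, independently of $N$.

\emph{Step 5: conclusion.}
Concatenate the motion of Step 3 for $\nu_1$, the motion $e^T\varepsilon Z_\tau$, and the reverse of the motion of Step 3 for $\nu_2$. As $C$ does not depend on $m$, we may fix $m$ so large that $C^N\le Ce^{\delta A}$ for all $A$. Then $2T\le(1-11\delta)A+O(\log A)$, and the total length is at most
\[
2(1+10\delta)T+2+C_m\le(1-\delta)A+O(\log A).
\]
This is at most $A$ for large $A$. \Cref{lem:end}, \eqref{eq:zg} and \eqref{eq:start} now give
\[
\CC_A(\pi)\le e^{A+O(\log A)}\big(e^{-2A}+e^{\delta A}\varepsilon^{1+\beta/2}\big)\le e^{-(\beta/2-19\delta)A+O(\log A)} .
\]
Since $\delta$ can be arbitrarily small and $\beta$ arbitrarily close to $2\theta$, the claim follows.
\end{proof}

\subsection{The lower bounds}
\begin{proposition}\label{prop:lower}
Let $\pi$ be $k$-regular, and let $\Phi$ and $\Psi=\Phi^{-1}$ be $L$-Lipschitz with $L\ge2$. There are constants $c,c'>0$, depending only on $\pi$ and $d$, such that:
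\begin{enumerate}
\item if $k<d$, then $\W_2(\gamma,\Psi_*\pi)\ge cL^{-k/(d-k)}$;
\item $\W_2(\gamma,\Psi_*\pi)\ge cL^{-k/2}e^{-c'\sqrt{\log L}}$;
\item if $\supp\pi$ is disconnected, then $\W_2(\Phi_*\gamma,\pi)\ge cL^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For $\eta\le1$, regularity lets us cover $\supp\pi$ by $O((L/\eta)^k)$ balls of radius $\eta/L$. The $\eta$-neighborhood of $\Psi(\supp\pi)$ therefore has Gaussian mass $O(L^k\eta^{d-k})$. This is at most $1/2$ when $\eta$ is a small multiple of $L^{-k/(d-k)}$, and then $\W_2^2\ge\eta^2/2$.

2. Let $G(r)=\gamma\{|x|\ge r\}$, and let $r_*$ be the maximum of $|\Psi|$ on $\supp\pi$. The measure $\Psi_*\pi$ has no mass beyond radius $r_*$. By regularity at a maximizing point, it has mass at least $c_0L^{-k}$ in $\{|x|\ge r_*-1\}$. Counting the mass that must travel distance at least one gives
\[
\W_2^2(\gamma,\Psi_*\pi)\ge\max\big\{G(r_*+1),\ c_0L^{-k}-G(r_*-2)\big\}.
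\]
If $G(r_*-2)\le c_0L^{-k}/2$, we are done. Otherwise $r_*=O(\sqrt{\log L})$. Since $\log G(r)=-r^2/2+O(\log(2+r))$ for $r\ge0$, we have $G(r_*+1)\ge G(r_*-2)e^{-O(1+r_*)}$, which gives the claim.

3. Write $\supp\pi=S\cup S'$ with $S,S'$ compact, of positive mass, and at distance $3r>0$. Let $f(x)$ be $\dist(\Phi(x),S)$ clipped to $[r,2r]$. We may assume that $\W_2(\Phi_*\gamma,\pi)$ is below a small constant. Then under $\gamma$ the function $f$ takes each of its two extreme values with probability bounded below. The Gaussian $L^1$-Poincar\'e inequality $\E_\gamma|f-\E_\gamma f|\le2\E_\gamma|\nabla f|$ yields $\gamma\{r<f<2r\}\gtrsim1/L$. The map $\Phi$ sends this set to points at distance at least $r$ from $\supp\pi$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:rate}, Part 2]
If $k\le\max\{1,d/3\}$, then $\theta=\min\{k/(d-k),k/2\}$. So in both cases of the statement, \Cref{prop:lower} gives $\CB_L(\pi)\ge L^{-\theta-o(1)}$. Combine this with $\CB_{e^A}(\pi)\le\CC_A(\pi)$ and Part 1.
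\end{proof}

\section{Proofs of the lemmas in \Cref{sec:rates}}\label{sec:proofs}
\begin{proof}[Proof of \Cref{lem:split}]
In Steps 1 and 2 we treat each measure separately and drop the index $i$. Translate so that $0\in S$. Since $1=\nu(B(0,D))\le(D/\lambda)^k$, we have $\lambda\le D$.

\emph{Step 1: a good frame.}
Let $\Gamma=\{1,\dots,m\}^d$, and let $\Theta$ be the set of unit vectors along differences of distinct points of $\Gamma$. It contains the coordinate directions. Since $\beta<k$,
\[
\iint|x-x'|^{-\beta}\diff\nu\diff\nu\le C_m\lambda^{-\beta}.
\]
Since $\beta<1$, a uniformly random $O\in SO(d)$ satisfies $\E|\inner x{Ou}|^{-\beta}\le C_m|x|^{-\beta}$ for each unit vector $u$. Summing over $\Theta$, we find one $O$ with $\iint|\inner{x-x'}{Ou}|^{-\beta}\diff\nu\diff\nu\le C_m\lambda^{-\beta}$ for all $u\in\Theta$. Use coordinates in which $O$ is the identity. By Markov's inequality,
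\begin{equation}\label{eq:energy}
(\nu\otimes\nu)\big\{|\inner{x-x'}u|\le r\big\}\le C_m(r/\lambda)^\beta,\qquad u\in\Theta,\ r>0 .
\end{equation}
In particular, a slab of width $r$ normal to some $u\in\Theta$ has mass at most $C_m(r/\lambda)^{\beta/2}$, and the corresponding hyperplanes are null.

\emph{Step 2: cells that are both light and small.}
By (F4) there are numbers $h_u$, $u\in\Gamma$, such that
\[
F_1(x)=\operatorname*{arg\,max}_{u\in\Gamma}\big(\inner xu+h_u\big)
\]
is uniform on $\Gamma$ under $\nu$. Let $F_2(x)=\lfloor m\sqrt d\,x/D\rfloor$, taken coordinatewise. For a shift $\xi\in B(0,c_m\lambda)$, with $0<c_m\le1$ to be chosen, put
\[
F(x)=F_1(x+\xi)+F_2(x+\xi).
\]
On $B(0,D)$ the two summands can jump only on a union $H_\xi$ of at most $C_m$ hyperplanes. These are the translates by $-\xi$ of fixed hyperplanes with normals in $\Theta$, among which we include all those on which two of the affine functions defining $F_1$ agree. Remove the null set $H_\xi$ from $S$.

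The map $F$ takes values in $\Z^d\cap B(0,Cm)$, a set with $n_0\le Cm^d$ elements. Call its $n_0$ level sets in $S$ the \emph{cells}; some may be empty. For two points of $S$, each summand satisfies $\inner{\Delta x}{\Delta F_l}\ge0$, with equality only if $\Delta F_l=0$. Hence
\begin{equation}\label{eq:mono}
\inner{\Delta x}{\Delta F}\ge0,\qquad\text{and}\qquad\Delta F=0\ \text{ implies }\ \Delta F_1=\Delta F_2=0 .
\end{equation}
So each cell lies in a cube of diameter $D/m$ and in a level set of $F_1(\cdot+\xi)$. That level set is contained in the corresponding level set of $F_1$ together with at most $m^d$ slabs of width $c_m\lambda$. By Step 1 we can fix $c_m$, depending only on $m,d,k,\beta$, so that every cell has mass at most $2m^{-d}$.

If $\xi$ is uniform in $B(0,c_m\lambda)$, a fixed point lies within $w$ of $H_\xi$ with probability at most $\min\{1,C_mw/\lambda\}$. We can therefore choose $\xi$ with
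\begin{equation}\label{eq:cellboundary}
\nu\{x:\dist(x,H_\xi)\le w\}\le C_m(w/\lambda)^\beta .
\end{equation}
A segment joining two different cells meets $H_\xi$, so \eqref{eq:cellboundary} bounds the mass of the $w$-boundary of the cells.

\emph{Step 3: matching the masses.}
We now refine the two families of cells to match their masses, cutting each cell into a number of pieces that is bounded independently of $m$.

For either measure, let $q_1,\dots,q_{n_0}$ be the cell masses. The numbers $q_l-1/n_0$ sum to zero and have absolute value at most $2m^{-d}$. Order them greedily, taking a nonpositive term next if the current sum is nonnegative and a positive term otherwise. The partial sums $t_l=q_1+\dots+q_l$, with $t_0=0$, then satisfy
\begin{equation}\label{eq:steinitz}
|t_l-l/n_0|\le2m^{-d}.
\end{equation}
For $x$ in cell $l$ define
\[
t(x)=t_{l-1}+\nu\{x'\text{ in cell }l:\ x'_1\le x_1\}.
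\]
Hyperplanes normal to $e_1$ are null, so $t$ pushes $\nu$ to the uniform measure on the circle $\R/\Z$. Each cell goes to an arc whose endpoints are among the \emph{marks} $t_l$.

For the second measure, rotate the map $t$ and its marks by some $\vartheta\in\R/\Z$. The two sets of marks together cut the circle into $n\le2n_0$ open arcs. Define $S_{1,l}$ and $S_{2,l}$ as the preimages of the $l$th arc. This gives (a). By \eqref{eq:steinitz}, an arc of length $2m^{-d}$ contains at most $6m^{-d}n_0+1$ marks of either measure. So each cell is cut into at most $J$ pieces, where $J$ depends only on $d$.

Number the pieces of a cell $\{F=u\}$ by $r=0,1,\dots$ in order along its arc, which is the order of increasing $x_1$. Give piece $r$ the site $Ku+re_1$, where $K=\lceil2J/\delta\rceil$. The sites are distinct lattice points of norm at most $Cm$. For two points of one cell, $\Delta x$ and $\Delta\zeta$ are $0$-aligned. For points of different cells, $|\Delta\zeta-K\Delta F|\le J\le\frac\delta2|K\Delta F|$. So (b) follows from \eqref{eq:mono} and \Cref{lem:aligned}.

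It remains to choose $\vartheta$. Put $\phi(x)=\nu\{x':|x'_1-x_1|\le w\}$. If $x$ is at distance less than $w$ from another piece of its own cell, then a mark of the other measure lies within $\phi(x)$ of $t(x)$. For uniformly random $\vartheta$, this has probability at most $2n_0\phi(x)$. By \eqref{eq:energy}, $\int\phi\diff\nu\le C_m(w/\lambda)^\beta$. Adding the estimates for the two measures, we find one $\vartheta$ for which such points have mass at most $C_m(w/\lambda)^\beta$ on both sides. Together with \eqref{eq:cellboundary}, this proves (c).
\end{proof}

\begin{proof}[Proof of \Cref{lem:move}]
Let all sites have norm at most $R_0=Cm$. Rotate the first configuration rigidly into $\Z^d$ along a shortest geodesic of $SO(d)$. Translate it by $\lceil3R_0\rceil e_1$, so that it is disjoint from the destinations $O_2^{-1}\zeta_{2,l}\in\Z^d$.

Now move the points one at a time. A point at $u$ goes straight to $u+(\frac12,\dots,\frac12)$. It then follows a shortest path along the edges of the lattice $(\Z+\frac12)^d$ to its destination plus $(\frac12,\dots,\frac12)$, and from there goes straight to its destination. On the two straight segments it stays at distance at least $1/2$ from every other point of $\Z^d$. On the edges it has a half-integer coordinate because $d\ge2$, so the same holds there.

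Finally, rotate the configuration by $O_2$. All curves stay in $B(0,Cm)$. There are at most $C_m$ stages, each of length at most $C_m$, so rescaling time to $[0,1]$ gives speeds at most $C_m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With its sharp constant, the Wasserstein path-space bound can certify a sub-Gaussian target to arbitrary accuracy exactly when the target has no atoms. For targets of dimension $k$ it can do so at the exponential rate $\min\{k/(d-k),k/2,1/2\}$, which is optimal over that class. This rate applies equally to the original bound \eqref{eq:WUP}. For targets in a proper subspace, the usual couplings cannot make the certificate small under any scalar schedule.

Two questions remain. For a $k$-regular target with connected support and $k>\max\{1,d/3\}$, we only place the exponent of that particular target between $1/2$ and $\min\{k/(d-k),k/2\}$. Folding the support without cutting it might improve on $1/2$. Also, our paths are built from $\pi$ and have exponentially many pieces, so they show what the bound can achieve but do not give a training method. The hyperbolic schedule of \Cref{thm:universal} needs only an optimal coupling, and it would be useful to know how much of its guarantee survives when that coupling is computed on minibatches.

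\end{document}
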